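# Asymptotically Minimax Conformal Intervals for Known Nonlinear Hierarchies of Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid planners need circuit-level prediction intervals that stay valid after aggregation. Hierarchical probabilistic conformal prediction achieves this for sums on two levels by covering sibling circuits jointly, and leaves deeper and nonlinear hierarchies open. We determine how narrow such intervals can be in the worst case. Consider any known tree in which each node is a scalar function of its children. Under exchangeability, a top-down rank matching gives finite-sample coverage at every node. Its expected width is at most the average gap between the circuits' upper and lower expected shortfalls, whatever the depth, the number of siblings or the node functions. For nondecreasing node functions and bounded variances, a tuned randomized version is minimax over hierarchies and dependence structures as the numbers of circuits and calibration windows grow. For i.i.d. nonnegative circuits with a nonincreasing density and peak aggregation on a deep binary tree, its upper bounds are optimal up to a factor $9/8+O(\alpha)$ in the tail level. Finally, suppose each circuit enters $d$ overlapping aggregates and coverage must hold conditionally on the intervals. Then the worst-case width for exponential circuits is $\log\log d+O(1)$.

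## 1 Introduction

Forecasts of distributed energy resource (DER) adoption are made for individual circuits, but many decisions concern the equipment above them. A planner who combines circuit-level intervals into an interval for a substation needs the result to keep its nominal coverage. Marginal calibration alone does not ensure this.

Zhou and Zhu (2024) formalized the requirement and proposed hierarchical probabilistic conformal prediction (`HPCP`). Its score takes the largest residual among the circuits of a substation, so all of them are covered at once. They show that this score is more efficient than two alternatives, but give no lower bound on the width. They also name two restrictions of their method: the hierarchy has two levels, and aggregation is linear. Real networks run from poles to regions, and their nodes may report peaks, overload counts or saturating voltage responses.

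These extensions appear expensive. Joint coverage handles any aggregation, but its width grows with the number of circuits under the top node. For sums, one can avoid that growth by giving each circuit its expected shortfall. This fails for a peak, which eventually exceeds any fixed common bound when there are many independent circuits with unbounded support. Repairing one node at a time might then accumulate a cost at every level.

In this paper, we show that on a known tree the cost does not accumulate. Our results are as follows.

($i$) **Construction.** Rank matching gives coverage at every node, for arbitrary node functions, within the same expected shortfall bound that is available for sums (Theorem 1 and Proposition 1).

($ii$) **Matching lower bound.** For any marginals with finite variance, including counts, we identify the minimax width for nondecreasing node functions up to $O(K^{-1/3})$, where $K$ is the number of circuits and the calibration sample is large. The lower bound applies even to methods that know the distribution (Theorem 2).

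($iii$) **Independence helps little.** For peaks on a binary tree, nearly the same upper bounds are necessary for i.i.d. circuits with any nonincreasing density on $[0,\infty)$ (Theorem 3).

($iv$) **The tree matters.** With overlapping aggregates and conditional coverage, the worst-case width is unbounded, though for exponential circuits it grows only doubly logarithmically (Theorem 4).

The key idea is that two observed time windows suffice to certify a node's interval. A child can replace its parent's two windows by two of its own, so the number of windows carried down the tree never grows. Matching them by rank also keeps them from concentrating on the most extreme observations.

Section 2 reviews related work, and Section 3 states the objective. Section 4 describes the algorithm, Section 5 gives the guarantees and lower bounds, and Section 6 evaluates them in closed form. The proofs are in the appendices.

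## 2 Related Works

Three lines of work are relevant: conformal prediction for aggregates, risk aggregation, and rank reordering.

Split conformal prediction gives a valid interval for any one scalar quantity (Vovk et al., 2005). Principato et al. (2024) reconcile forecasts in a linear hierarchy and then calibrate each component. Luo and Zhou (2024) and Moradi et al. (2026) calibrate intervals for sums or fleet totals directly. These works do not require an aggregate's interval to be computed from the endpoints below it. Ramalingam et al. (2024) propagate conformal sets through programs, and Calafiore (2026) allocates risk among coordinates. There the composed guarantee rests on joint coverage of the components, as in `HPCP`.

For sums, subadditivity of expected shortfall gives bounds that hold under any dependence (Acerbi and Tasche, 2002; Rockafellar and Uryasev, 2002). They are asymptotically sharp for one fixed threshold (Puccetti and Rüschendorf, 2014; Wang and Wang, 2015); see also Louart and Tan (2026). These are the closest earlier results. We extend the upper bound to nonlinear trees, where subadditivity is unavailable, and the lower bound to random two-sided intervals. Our factor-of-two gain from randomization is related to the randomized Markov inequality of Ramdas and Manole (2023). The least favorable law combines a concave-majorant construction known from Alfonsi et al. (2020) with the uniform equalizing strategy of General Lotto games (Hart, 2008).

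Reordering samples by rank is an established way to impose dependence on forecast ensembles (Clark et al., 2004), including bottom-up in hierarchies (Ben Taieb et al., 2017). We instead reorder only tail observations, from the top down, to obtain a coverage certificate.

## 3 Problem Setup

A *radial hierarchy* is a finite rooted forest whose leaves are the circuits $k=1,\dots,K$. Each internal node $v$ has a known real-valued Borel function $f_v$ of its children. The outcome vector $Y_j\in\mathbb R^K$ in time window $j$ determines every node's value through
$$
Y_{j,v}=f_v\big((Y_{j,c})_{c\text{ child of }v}\big).
$$
We observe $Y_1,\dots,Y_n$ and predict $Y_{n+1}$. If a fitted forecast is used, $Y_j$ stands for the current forecast plus the $j$-th residual, and all assumptions are conditional on that forecast.

A method returns a box $B=\prod_k[\hat L_k,\hat U_k]$, which is propagated by interval arithmetic (Moore, 1966). Set $I_k=[\hat L_k,\hat U_k]$, and let $I_v$ be the smallest closed interval containing $f_v(\prod_c I_c)$. For nondecreasing functions, this amounts to aggregating the lower and upper endpoints separately. We require
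$$
\mathbb P(Y_{n+1,v}\in I_v)\ge1-\alpha\quad\text{for every node }v,\tag{1}
$$
and minimize
$$
V=\frac1K\sum_{k=1}^K\mathbb E[\hat U_k-\hat L_k].
$$
With two levels and sums, these are the objective and efficiency criterion of Zhou and Zhu (2024).

The next example shows why fixed bounds must use the topology once aggregation is nonlinear.

**Example 1 (Peak aggregation).** Take $m$ independent standard exponential circuits, with fixed upper bounds $u_1\le\dots\le u_m$. Suppose the maximum over every subset must be covered with probability at least $1/2$. The first $i$ circuits give
$$
\tfrac12\le(1-e^{-u_i})^i\le\exp(-ie^{-u_i}),
$$
so $u_i\ge\log i$. The average bound is therefore at least $\log m-1$. If only the maximum of all $m$ circuits matters, raising a single bound suffices.

## 4 Methodology

### 4.1 Preliminaries: Order Statistics and Expected Shortfall

Write $Y_{(1),v}\le\dots\le Y_{(n),v}$ for the calibration values at node $v$. For $1\le r\le n/2$, that node's own split conformal interval is
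$$
C_v=[Y_{(r),v},\,Y_{(n+1-r),v}].
$$
Let $Q_k$ be the quantile function of circuit $k$, and let $\bar Q=K^{-1}\sum_kQ_k$. For $a,b\in(0,1]$, define
$$
\Gamma(a,b)=\frac1b\int_{1-b}^1\bar Q(t)\,dt-\frac1a\int_0^a\bar Q(t)\,dt.
$$
This is the average gap between the circuits' upper and lower expected shortfalls. It depends only on the marginals.

### 4.2 Top-Down Rank Matching

The algorithm builds $r$ boxes, indexed by *scenarios* $s=1,\dots,r$.

> **Algorithm 1 (Rank matching).**
>
> 1. At each node $v$, sort the windows by $Y_{j,v}$, breaking ties by index.
> 2. Each node will receive two permutations $\pi_v^+,\pi_v^-$ of $\{1,\dots,r\}$. At a root, both are the identity. The *witnesses* of scenario $s$ at $v$ are the window in position $\pi_v^+(s)$ from the top and the window in position $\pi_v^-(s)$ from the bottom.
> 3. Work downward. For a child $c$ of $v$, evaluate $Y_{\cdot,c}$ at the two witnesses of each scenario at $v$. Let $\pi_c^+$ rank the scenarios by the larger value, in decreasing order. Let $\pi_c^-$ rank them by the smaller value, in increasing order.
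> 4. Put $J_v(s)=[Y_{(\pi_v^-(s)),v},\,Y_{(n+1-\pi_v^+(s)),v}]$ and return $B_s=\prod_kJ_k(s)$ for each $s$.

Once the node values are computed, the algorithm takes $O(n\log n)$ time per node. All endpoints are observed values, so count data give integer endpoints. We use three variants.

- `Best` returns the narrowest $B_s$. Its nominal level is $\hat\alpha=2r/(n+1)$.
- `Random` returns $B_S$ for an independent uniform scenario $S$. Its nominal level is $\hat\alpha=(r+1)/(n+1)$.
- `Monotone` requires every $f_v$ to be nondecreasing. It matches upper witnesses alone, using $r_+$ scenarios, and lower witnesses alone, using $r_-$ scenarios, where $r_-+r_+\le n$. It draws a uniform scenario on each side. Its nominal level is $\hat\alpha=(r_-+r_++2)/(2(n+1))$.

## 5 Theoretical Guarantees

### 5.1 Coverage Validity

We allow either of two conditions on the time windows.

**Assumption 1.** The vectors $Y_1,\dots,Y_{n+1}$ are exchangeable.

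**Assumption 2.** The sequence $(Y_j)$ is stationary, and its strong mixing coefficients satisfy $\sum_{i\ge1}w_i\le W$.

**Theorem 1 (Validity).** *Fix any radial hierarchy and any of the three variants, with nondecreasing node functions in the case of `Monotone`. At every node, the miscoverage is at most $\hat\alpha$ under Assumption 1, and at most*
$$
\frac{n+1}{n}\,\hat\alpha+3\left(\frac{4W+1/2}{n}\right)^{1/3}
$$
*under Assumption 2. For `Best`, the inclusion $I_v\supseteq C_v$ holds at every node for every dataset.*

**Remark 1.** The last statement is deterministic. Thus `Best` inherits every lower bound on coverage, including training-conditional ones, that holds for the scalar interval $C_v$. The proof is in Appendix A.

### 5.2 Prediction Efficiency

**Proposition 1 (Efficiency).** *Suppose the windows are identically distributed with finite means. Then `Best` and `Random` satisfy $V\le\Gamma(r/n,r/n)$, and `Monotone` satisfies $V\le\Gamma(r_-/n,r_+/n)$.*

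For large $n$, the width bound at level $\alpha\le1/2$ is thus $\Gamma(\alpha/2,\alpha/2)$ without randomization and $\Gamma(\alpha,\alpha)$ with it. Neither bound involves the hierarchy.

To state the exact limit, let
$$
\mathcal A=\{(a,b):a,b>0,\ a+b\le1\}\cup\{(1,1)\}.
$$
Note that $\Gamma(1,1)=0$; this pair represents a box consisting of one point. Define
$$
V^*_\alpha=\inf\Big\{\mathbb E\,\Gamma(a,b):\ \mathbb E\,\tfrac{a+b}2\le\alpha\Big\},\tag{2}
$$
where $(a,b)$ ranges over finitely supported random elements of $\mathcal A$. Let $V^=_\alpha$ be the same infimum restricted to $a=b$.

**Theorem 2 (Minimax width).** *Fix $\alpha\in(0,1)$ and marginals with finite average variance $\sigma^2=K^{-1}\sum_k\operatorname{Var}(Y_{1,k})$.*

*(a) For every $\varepsilon>0$ there is an $n_0$, depending only on $\bar Q,\alpha,\varepsilon$, with the following property. For $n\ge n_0$, a mixture of `Monotone` rules and a one-point box satisfies (1) under Assumption 1 on every radial hierarchy with nondecreasing node functions. Under the given marginals, it has $V\le V^*_\alpha+\varepsilon$. For arbitrary node functions, the same holds with `Random` and $V^=_\alpha$.*

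*(b) There is a joint law with these marginals for which the following holds. Every random box that is independent of $Y_{n+1}$ and covers the total $\sum_kY_{n+1,k}$ with probability at least $1-\alpha$ has*
$$
V\ge V^*_\alpha-\frac{5\sigma}{\sqrt\alpha\,K^{1/3}}.
$$

*(c) Suppose the circuits split into two halves with the same list of marginals. Then (b) holds with $V^=_\alpha$ in place of $V^*_\alpha$ when the total is replaced by the difference of the two halves' totals.*

Part (b) covers any method run on i.i.d. windows, even one that knows their law. It uses only one substation and a sum, which is the original setting of `HPCP`. Parts (a) and (b) together show that arbitrary depth and arbitrary nondecreasing node functions add nothing to the asymptotic minimax width. The proof is in Appendix B.

**Remark 2.** If every marginal has a symmetric unimodal density and $\alpha\le1/2$, then $V_\alpha^*=V_\alpha^==\Gamma(\alpha,\alpha)$. In this case `Random` is asymptotically minimax without tuning.

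### 5.3 Independent Circuits and Overlapping Aggregates

Theorem 2 chooses an unfavorable dependence structure. With nonlinear aggregation, nearly the same bound holds for independent circuits. We state it for upper bounds, which are the relevant endpoints for peaks.

**Theorem 3 (Independent circuits).** *Take a complete binary tree with $K$ leaves in which each internal node is the maximum of its children. Let the circuits be i.i.d. with a nonincreasing density on $[0,\infty)$, and write $q(t)=Q_1(1-t)$. Let $\hat U_k\ge0$ be random upper bounds, independent of $Y_{n+1}$, whose miscoverage is at most $\alpha$ at every node. If $0<\beta<3/4$ and $\alpha\le\frac49\beta(1-\frac43\beta)$, then*
$$
\frac1K\sum_k\mathbb E\hat U_k\ge\frac1\beta\int_{\beta/K}^{\beta}q(t)\,dt.
$$

For small $\alpha$ we may take $\beta=\frac94\alpha+O(\alpha^2)$. As $K\to\infty$, the right side tends to the expected shortfall at level $\beta$. As $n\to\infty$, the upper half of `Monotone` achieves at most the expected shortfall at level $2\alpha$. The two levels differ by a factor $9/8+O(\alpha)$, for every such distribution. The proof is in Appendix C.

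We now drop the tree. Consider finitely many aggregates $g_h$, each a Borel function of the circuits in a set $S_h$. The individual circuits count as aggregates. Let $I_h$ be the smallest closed interval containing $g_h(B)$, and define $C_h$ as in Section 4.1.

**Theorem 4 (Overlapping aggregates).**

*(a) Suppose each circuit belongs to at most $d$ of the sets $S_h$, and the windows are identically distributed with finite means. There is a method with $I_h\supseteq C_h$ for every $h$ and every dataset, and with*
$$
V\le\Gamma(b,b),\qquad b=\frac{r}{n(1+\log 2d)}.
$$

*(b) Let $d=2^{m-1}$, let $m$ divide $K$, and let the circuits be independent standard exponentials. There is a family of peak aggregates, with each circuit in $d$ of them, such that every fixed box with miscoverage at most $1/2$ at all aggregates has average width at least $\log m-2$.*

For i.i.d. windows and $r/n\to a\in(0,\alpha/2)$, the law of large numbers shows that the boxes in (a) have conditional coverage at least $1-\alpha$ with probability tending to one. For exponential circuits, $\Gamma(b,b)\le1+\log(1/b)$. The worst-case width under conditional coverage is therefore $\log\log d+O_\alpha(1)$. On a tree it stays bounded, however many ancestors a circuit has. Part (b) makes no claim about coverage averaged over a random box. The proof is in Appendix D.

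## 6 Numerical Studies

The comparisons below are calculations from formulas; no simulations or utility data are used.

**Laplace residuals.** Take independent standard Laplace residuals, $\alpha=0.1$ and $n\to\infty$. With a centered point forecast, `HPCP` on $K$ siblings has width $-2\log(1-0.9^{1/K})$. For rank matching, $\Gamma(b,b)=2+2\log(1/(2b))$.

| Method | Guarantee | $K=5$ | $K=245$ |
|---|---|---|---|
| Marginal intervals | circuits only | 4.61 | 4.61 |
| `Random` (upper bound) | every node | 5.22 | 5.22 |
| `Best` (upper bound) | every node | 6.61 | 6.61 |
| `HPCP` | all $K$ circuits jointly | 7.74 | 15.50 |

The two columns correspond to a typical substation and to the whole region in the data of Zhou and Zhu (2024). By Theorem 2 and Remark 2, the value 5.22 cannot be lowered uniformly over $K$ and over dependence structures.

**Sparse counts.** Let the $K$ circuits of one substation be independent Poisson variables with mean $1/K$. An interval shorter than one covers its circuit with probability at most $e^{-1/K}$. If a fraction $\theta$ of the intervals are that short, joint coverage is at most $e^{-\theta}\le1-(1-e^{-1})\theta$. Any box independent of $Y_{n+1}$ with joint coverage $1-\alpha$ therefore has
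$$
V\ge1-\frac{\alpha}{1-e^{-1}}.
$$
This includes `HPCP` with any number of simulations. In contrast, Proposition 1 gives $V\le n/(rK)\approx1/(\alpha K)$ for `Random`. The improvement is linear in $K$.

## 7 Conclusion

On a known radial hierarchy, coverage at every node can be obtained within a width bound that depends only on the circuits' marginal tails. For nondecreasing aggregation, we identified the asymptotic minimax width and showed that one linear substation already forces it.

Three limitations remain. ($i$) Optimality is in the worst case, and a particular law and hierarchy may permit narrower intervals. ($ii$) Nodes must be scalar and their functions known, and the assumptions on residuals must hold conditionally on the current forecast. ($iii$) Attaining the exact constant uses randomization. The deterministic variant gives up a factor of two in the tail level.

## Appendix A: Proofs of Theorem 1 and Proposition 1

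We begin with the deterministic property of the matching.

**Lemma 1.** *For every scenario $s$ and node $v$, the box $B_s$ gives $I_v\supseteq J_v(s)\supseteq C_v$.*

*Proof.* The second inclusion holds because $\pi_v^\pm(s)\le r$.

Fix a child $c$ of $v$. Let $M(s)$ be the larger of the two values of $Y_{\cdot,c}$ at the witnesses of $s$ at $v$. If $\pi_c^+(s)=i$, then at least $i$ scenarios $s'$ satisfy $M(s')\ge M(s)$. Since $2r\le n$, all $2r$ witnesses at $v$ are distinct windows. At least $i$ windows therefore have $Y_{j,c}\ge M(s)$, so $Y_{(n+1-i),c}\ge M(s)$. The same argument applies to the smaller value. Hence $J_c(s)$ contains $Y_{j,c}$ for both witnesses $j$ of $s$ at $v$.

Now induct upward. At a leaf, $I_k=J_k(s)$. Suppose $I_c\supseteq J_c(s)$ for every child of $v$. For either witness $j$ at $v$, the vector $(Y_{j,c})_c$ lies in $\prod_cI_c$, so $Y_{j,v}\in I_v$. These two values are the endpoints of $J_v(s)$, and $I_v$ is an interval. ∎

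For `Monotone`, the same counting argument shows that the value of the upper witness at $c$ is at least $Y_{j,c}$, where $j$ is the upper witness at $v$. Since $f_v$ is nondecreasing, induction shows that the upper endpoint of $I_v$ is at least $Y_{j,v}$. The lower side is symmetric. The condition $r_-+r_+\le n$ ensures $\hat L_k\le\hat U_k$.

*Proof of Theorem 1.* Fix $v$ and write $\xi_j=Y_{j,v}$. Under Assumption 1, for fixed $i$,
$$
\mathbb P(\xi_{n+1}>\xi_{(n+1-i)})\le\frac{i}{n+1},\tag{3}
$$
and likewise for the lower tail. For `Best`, apply Lemma 1 and take $i=r$ on both sides.

For `Random`, condition on all $n+1$ windows. Each rank $\pi_v^\pm(S)$ is uniform on $\{1,\dots,r\}$, because $\pi_v^\pm$ is a permutation. Each rank is therefore independent of the data and has mean $(r+1)/2$. Averaging (3) gives the claim. The same argument with $r_-$ and $r_+$ handles `Monotone`.

Under Assumption 2, let $\epsilon>0$ and $p=i/n+\epsilon$. If $p<1$, choose $x$ with $\mathbb P(\xi_1>x)\le p\le\mathbb P(\xi_1\ge x)$. The count $N=\sum_{j\le n}\mathbf 1\{\xi_j\ge x\}$ has mean at least $i+n\epsilon$ and variance at most $n(1/4+2W)$. By Chebyshev's inequality,
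$$
\mathbb P(\xi_{n+1}>\xi_{(n+1-i)})\le\mathbb P(\xi_{n+1}>x)+\mathbb P(N<i)\le\frac in+\epsilon+\frac{1/4+2W}{n\epsilon^2}.
$$
The final bound is trivial if $p\ge1$. Take $\epsilon^3=(4W+1/2)/n$, add the two tails, and average over the ranks as before. ∎

*Proof of Proposition 1.* Given the data, the upper endpoint of circuit $k$ is uniform among its $r$ largest values. For every $x$,
$$
\frac1r\sum_{i=1}^rY_{(n+1-i),k}\le x+\frac1r\sum_{j=1}^n(Y_{j,k}-x)_+.
$$
For $b\in(0,1)$ and $x=Q_k(1-b)$, we have the identity
$$
x+\frac1b\,\mathbb E(Y_{1,k}-x)_+=\frac1b\int_{1-b}^1Q_k.\tag{4}
$$
Take $b=r/n$, treat the lower endpoint symmetrically, and average over $k$. This proves the bound for `Random`, and the same calculation applies to `Monotone`. The narrowest box is no wider than the average box, which gives the bound for `Best`. ∎

## Appendix B: Proof of Theorem 2

Let $T$ be uniform on $(0,1)$. We use two standard facts about the convex order $\le_{\rm cx}$.

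- If $z$ and $Q$ are integrable and nondecreasing, and $\int_0^tz\ge\int_0^tQ$ for all $t$ with equality at $t=1$, then $z(T)\le_{\rm cx}Q(T)$.
- If $Z\le_{\rm cx}\xi$, there is a coupling with $\mathbb E[\xi\mid Z]=Z$ (Strassen, 1965).

**Lemma 2.** *For $\lambda>0$, put*
$$
\psi(\lambda)=\inf_{(a,b)\in\mathcal A}\Big\{\Gamma(a,b)+\lambda\frac{a+b}2\Big\}.
$$
*The infimum is unchanged if taken over $(0,1]^2$. Moreover, there is a $Z\le_{\rm cx}\bar Q(T)$ such that every closed interval $I$ satisfies*
$$
|I|+\lambda\,\mathbb P(Z\notin I)\ge\psi(\lambda).
$$

*Proof.* Let $G(t)=\int_0^t\bar Q-\lambda t^2/2$, and let $H$ be its least concave majorant on $[0,1]$. Then $H=G$ at $0$ and $1$, and $H$ is locally affine wherever $H>G$.

The function $H(t)+\lambda t^2/2$ has a local supporting line from below at every interior point. Where $H>G$, it is locally a convex quadratic. Where $H=G$, a supporting line of the convex function $\int_0^t\bar Q$ serves. Being continuous, it is therefore convex.

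Its derivative $z(t)=H'(t)+\lambda t$ is nondecreasing, while $z(t)-\lambda t$ is nonincreasing. Thus $z$ is Lipschitz and extends continuously to $[0,1]$. Since $H\ge G$ with equality at both ends, $Z=z(T)\le_{\rm cx}\bar Q(T)$.

The endpoint slopes of the majorant are
$$
H'(0)=\sup_{0<a\le1}\frac{G(a)}a,\qquad H'(1)=\inf_{0<b\le1}\frac{G(1)-G(1-b)}b.
$$
Substituting the definition of $G$ gives
$$
\lambda+H'(1)-H'(0)=\inf_{(a,b)\in(0,1]^2}\Big\{\Gamma(a,b)+\lambda\frac{a+b}2\Big\}.\tag{5}
$$
If $H$ is affine, this infimum is attained at $(1,1)$. Otherwise $H(t_0)=G(t_0)$ for some $t_0\in(0,1)$. For $a>t_0$, concavity gives $G(a)/a\le H(a)/a\le G(t_0)/t_0$. We may therefore restrict to $a\le t_0$, and symmetrically to $b\le1-t_0$. In both cases, (5) equals $\psi(\lambda)$.

Finally, if $I$ misses the range of $z$, the desired inequality follows from $\psi(\lambda)\le\lambda$. Otherwise $z^{-1}(I)=[t_1,t_2]$, and
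$$
|I|\ge z(t_2)-z(t_1)\ge\lambda(t_2-t_1)+H'(1)-H'(0).
$$
Add $\lambda\mathbb P(Z\notin I)=\lambda(1-t_2+t_1)$ and use (5). ∎

*Proof of Theorem 2(a).* Choose a finitely supported $(a,b)$ within $\varepsilon/2$ of the infimum in (2), and draw it independently of the data. For $(1,1)$, return a one-point box. Otherwise run `Monotone` with
$$
r_-=\lfloor a(n+1)\rfloor-1,\qquad r_+=\lfloor b(n+1)\rfloor-1.
$$
These are positive for large $n$, and their sum is at most $n$. Given $(a,b)$, the miscoverage at each node is at most $(a+b)/2$ by Theorem 1. Proposition 1 and continuity of $\Gamma$ give the width bound. When $a=b$, use `Random` instead.

*Proof of (b).* Assume $\sigma>0$, since otherwise $V^*_\alpha=0$. The function $\alpha\mapsto V^*_\alpha$ is finite, nonnegative, convex and nonincreasing on $(0,1]$. Let $-\lambda$ be a subgradient at $\alpha$. Since $\Gamma(a,b)\ge V^*_{(a+b)/2}$,
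$$
\Gamma(a,b)+\lambda\frac{a+b}2\ge V_\alpha^*+\lambda\alpha\quad\text{for all }(a,b)\in\mathcal A.\tag{6}
$$
If $\lambda=0$, the pair $(1,1)$ gives $V^*_\alpha=0$, and there is nothing to prove.

The standard deviation of $\bar Q(T)$ is at most $\sigma$, so Cauchy–Schwarz gives $\Gamma(\alpha/2,\alpha/2)\le2\sigma/\sqrt\alpha$. Taking $a=b=\alpha/2$ in (6) yields $\lambda\le4\sigma\alpha^{-3/2}$.

Take $Z$ from Lemma 2 and couple it with $T$ so that $\mathbb E[\bar Q(T)\mid Z]=Z$. Given $Z$, draw $T_1,\dots,T_K$ independently from the conditional law of $T$. Set $X_k=Q_k(T_k)$. The vector $X$ has the prescribed marginals, and its average $\bar X$ satisfies
$$
\mathbb E[\bar X\mid Z]=Z,\qquad\mathbb E(\bar X-Z)^2\le\sigma^2/K.
$$
Let $I$ be a fixed closed interval. Apply Lemma 2 to $I$ enlarged by $\delta$ on each side, and then use Chebyshev's inequality:
$$
|I|+\lambda\mathbb P(\bar X\notin I)\ge\psi(\lambda)-2\delta-\frac{\lambda\sigma^2}{K\delta^2}.
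$$
Let $Y_{n+1}$ have the law of $X$. Conditionally on the box, take $I=[K^{-1}\sum_k\hat L_k,\ K^{-1}\sum_k\hat U_k]$ and $\delta^3=\lambda\sigma^2/K$. Taking expectations and using (6),
$$
V\ge V^*_\alpha-3(\lambda\sigma^2/K)^{1/3}\ge V^*_\alpha-5\sigma\alpha^{-1/2}K^{-1/3}.
$$

*Proof of (c).* Negate the circuits in the second half, which preserves widths and variances. The new average quantile function is $(\bar Q(t)-\bar Q(1-t))/2$ almost everywhere. Its gap function is $(\Gamma(a,a)+\Gamma(b,b))/2$.

With $\phi(b)=\Gamma(b,b)+\lambda b$, the expression minimized in Lemma 2 is $(\phi(a)+\phi(b))/2$. By that lemma, its infimum over $\mathcal A$ equals $\inf_{(0,1]}\phi$. Both coordinates of a nearly optimal pair must then nearly minimize $\phi$. Unless the pair is $(1,1)$, its smaller coordinate is at most $1/2$. So the infimum may be restricted to pairs in $\mathcal A$ with $a=b$. Repeat the proof of (b), with $-\lambda$ a subgradient of $V_\alpha^=$. ∎

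*Proof of Remark 2.* Center the marginals and put $q(t)=\bar Q(1-t)$. This function is convex on $(0,1/2]$ and antisymmetric about $1/2$. Let $e(b)=\int_0^1q(bu)\,du$, so that $\Gamma(a,b)=e(a)+e(b)$.

The function $e$ is convex and nonincreasing on $(0,1/2]$. Its tangent $\ell$ at $\alpha$ lies below it there, and
$$
\ell(1)\le e(1/2)+e'(1/2)/2=q(1/2)=0=e(1).
$$
For $1/2<b<1$,
$$
b\,e(b)=(1-b)\,e(1-b)\ge(1-b)\,\ell(1-b)=b\,\ell(b)-(2b-1)\ell(1)\ge b\,\ell(b).
$$
Hence $e\ge\ell$ on $(0,1]$. Every feasible mixture in (2) therefore costs at least $2\ell(\alpha)=\Gamma(\alpha,\alpha)$, and $a=b=\alpha$ attains this value. ∎

## Appendix C: Proof of Theorem 3

Let $F$ be the common distribution function, and put
$$
\tau_k=1-F(\hat U_k),\qquad N(u)=\frac1K\sum_k\mathbb P(\tau_k\le u).
$$
Then $\hat U_k\ge q(\tau_k)$. For a node $v$ with $m$ leaves, let $\tau_v$ be the smallest $\tau_k$ among them. By independence, its miscoverage is $\mathbb E[1-(1-\tau_v)^m]$. Thus, for $0<t<1$,
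$$
\alpha\ge\int_0^1m(1-u)^{m-1}\mathbb P(\tau_v>u)\,du\ge m(1-t)^{m-1}\int_0^t\mathbb P(\tau_v>u)\,du.
$$
The $K/m$ nodes of this size partition the leaves. By a union bound, the average of $\mathbb P(\tau_v>u)$ over these nodes is at least $1-mN(u)$. Consequently,
$$
\int_0^tN(u)\,du\ge\frac tm-\frac{\alpha}{m^2(1-t)^{m-1}},\qquad m=1,2,4,\dots,K.\tag{7}
$$

Put $\gamma=4\beta/9$. For $t\in[\beta/K,\beta]$, let $m$ be the largest power of two with $mt\le3\gamma$. Then $1\le m\le K$, and
$$
(1-t)^{m-1}\ge1-3\gamma\ge\alpha/\gamma.
$$
The number $x=1/(mt)$ lies in $[1/(3\gamma),2/(3\gamma)]$. Hence (7) gives
$$
\int_0^tN\ge t^2(x-\gamma x^2)\ge\frac{2t^2}{9\gamma}=\frac{t^2}{2\beta}.
$$
For $t\ge\beta$, the choice $m=1$ gives $\int_0^tN\ge t-\alpha\ge t-\beta/2$. With $T$ uniform on $(0,1)$, these two bounds say that
$$
\frac1K\sum_k\mathbb E(t-\tau_k)_+\ge\mathbb E(t-\beta T)_+\quad\text{for all }t\in[\beta/K,1].\tag{8}
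$$

Since the density is nonincreasing, $q$ is convex and nonincreasing, with $q(1)=0$. Let $\tilde q$ agree with $q$ on $[\beta/K,1]$ and continue to the left along a supporting line. Then $0\le\tilde q\le q$, and
$$
\tilde q(u)=\int(t-u)_+\,\nu(dt)
$$
for a nonnegative measure $\nu$ on $[\beta/K,1]$. Integrating (8) against $\nu$ yields
$$
\frac1K\sum_k\mathbb E\hat U_k\ge\mathbb E\,\tilde q(\beta T)\ge\frac1\beta\int_{\beta/K}^\beta q.\qquad∎
$$

## Appendix D: Proof of Theorem 4

*(a)* We use the classical alteration method (Alon and Spencer, 2016). Each aggregate has two *targets*: its $r$ highest windows and its $r$ lowest windows.

First select each window independently, for all circuits, with probability $p=\min\{1,\log(2d)/r\}$. A given target is missed with probability at most $1/(2d)$. For every missed target of $g_h$, select one of its windows uniformly at random, for the circuits in $S_h$ only. Let each circuit's interval span its values in the windows selected for it.

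Both targets of $g_h$ now contain a window selected for all of $S_h$. Therefore $I_h\supseteq C_h$.

A circuit is involved in at most $2d$ targets. Given the data, each window is selected for it with probability at most
$$
p+2d\cdot\frac1{2d}\cdot\frac1r\le\frac1{nb}.
$$
For every $x$, it follows that
$$
\mathbb E[\hat U_k\mid Y_1,\dots,Y_n]\le x+\frac1{nb}\sum_{j=1}^n(Y_{j,k}-x)_+.
$$
Apply (4) and its lower-tail counterpart, and average over $k$.

*(b)* Divide the circuits into blocks of size $m$. Take as aggregates the maxima over all nonempty subsets of each block, so each circuit belongs to $2^{m-1}$ of them. By Example 1, the upper endpoints in each block average at least $\log m-1$. Coverage of the individual circuits forces every lower endpoint to be at most $\log2$. The average width is therefore at least $\log m-2$. ∎
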